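# Decomposing an acyclic flow into short paths: a nearly logarithmic integrality gap and conditional inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral flow of value $F$ in a weighted directed acyclic graph is to be split into $F$ unit paths, the longest of which should be as short as possible. Hendel and Kubiak asked for an approximation algorithm with a constant ratio. We show that no polynomial algorithm has ratio $o(\log F/\log\log F)$, unless every problem in NP can be solved in time $2^{n^\delta}$ for every $\delta>0$. This holds even with unit flows and unit costs. The same construction shows, without any assumption, that the optimum can exceed the half-integral optimum by a factor $\Omega(\log F/\log\log F)$. We also give an algorithm with ratio $O(\log^2F)$, and observe that the decision problem is in NP, contrary to their conjecture.

## 1 Definitions and notation

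Consider a directed acyclic graph with $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed. Each arc $e$ has a cost $\lambda_e\in\mathbb Z_{\ge0}$ and carries $f_e\in\mathbb Z_{>0}$ units of an $s$-$t$ flow $f$ of value $F$. Numbers are written in binary.

A *decomposition* gives integer weights $\mu_P\ge0$ to the $s$-$t$ paths so that $\sum_{P\ni e}\mu_P=f_e$ for every arc $e$. The problem SLP (shortest longest path) is to minimize the largest cost $\lambda(P)$ of a path of positive weight. We write $\Lambda^*$ for the optimum. It becomes $\Lambda^{\rm half}$ if the weights may be multiples of $1/2$, and $\Lambda^{\rm fr}$ if they may be any nonnegative reals. Thus $\Lambda^{\rm fr}\le\Lambda^{\rm half}\le\Lambda^*$.

For example, take two arcs $s\to v$ of costs 0 and 3 and two arcs $v\to t$ of costs 1 and 2, all with unit flow. The two decompositions have path costs $\{1,5\}$ and $\{2,4\}$, so $\Lambda^*=4$.

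Earlier work follows two directions. In the first, the flow is given. Hendel and Kubiak [10] prove that SLP is strongly NP-hard and give an FPTAS for fixed $F$. They ask for a constant ratio when all arcs carry unit flow, and conjecture that the general problem is not in NP. Pieńkosz and Kołtyś [12] also prove strong NP-hardness and study two heuristics. For unit flows on a chain of parallel arcs, Hsu [11] obtains ratio 2, and Das and Wiese [5] obtain a PTAS.

In the second direction, the flow is chosen together with the paths, as for length-bounded flows [2]. The closest result is due to Bhaskar et al. [3], who minimize the longest of $k$ arc-disjoint paths. Building on Dokka and Goerigk [6], they exclude ratio $\log^{1-\varepsilon}k$ in acyclic graphs unless NP has quasi-polynomial algorithms. They also obtain ratio $O(\log k)$ in series-parallel graphs. SLP with unit flows is the special case in which the paths necessarily use every arc, so their lower bound does not imply one for SLP.

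This special case leaves little room for a reduction, because every way of pairing entering and leaving arcs is feasible. Our construction lets a unit of flow avoid all costs, but only by using up a cut that other units need.

Section 2 settles membership in NP. Section 3 contains the main results, the conditional lower bound (Corollary 1) and the integrality gap (Corollary 2). Section 4 gives the approximation algorithm.

## 2 NP membership

The decision problem asks whether $\Lambda^*\le K$. We apply the exchange argument of Eisenbrand and Shmonin [7].

Take an optimal decomposition with the least number $d$ of paths of positive weight. For each subset of these paths, record how many of its members contain each arc. There are at most $(d+1)^m$ possible records.

If $2^d>(d+1)^m$, two different subsets have the same record. After their common paths are deleted, they are disjoint and nonempty. Let $\mu$ be the least weight in the first subset. Subtract $\mu$ from every weight in the first subset and add it to every weight in the second. The flow is unchanged, no new path appears, and one path disappears. This contradicts the choice of $d$. Hence $d=O(m\log(m+1))$, and the list of paths and weights is a certificate of polynomial size.

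**Theorem 1.** *The decision version of SLP is in NP.*

This refutes Conjecture 1 of [10], together with Lemmas 1 and 2 there, on which the conjecture was based.

## 3 Hardness of approximation

We reduce from 3-SAT.

INSTANCE: a formula $\varphi$ with $p\ge1$ variables and $q\ge1$ clauses, each consisting of one to three distinct literals.

QUESTION: does some assignment make a literal true in every clause?

**Theorem 2.** *Let $L\ge1$ be an integer and let $b=4p+900qL^2$. In time $b^{O(L)}$, one can build a positive integer $Q$ and an instance of SLP with $F=b^L$ such that:*

1. *if $\varphi$ is satisfiable, then $\Lambda^*\le7Q$;*
2. *if $\varphi$ is not satisfiable, then $\Lambda^*\ge LQ$;*
3. *in both cases, $\Lambda^{\rm half}\le9Q$.*

*All flows and costs equal one, and every node other than $s$ and $t$ has in-degree and out-degree at most two.*

The proof occupies Sections 3.1 to 3.4. Two ingredients have classical precedents. Encoding a truth value by a choice between two routes goes back to Even, Itai and Shamir [8]. Paths that can cross half-integrally but not integrally appear in the grid example of Garg, Vazirani and Yannakakis [9].

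### 3.1 Lanes, switches and stages

A *program* consists of a set of *lanes* and a sequence of *switches*, each involving two lanes. Every lane holds one *token*. At a switch, the two tokens may be exchanged or left in place. Each of them then pays a *toll*, which depends on the switch and on the lane in which the token leaves it. A *run* is a choice of what to do at every switch.

A program defines an acyclic graph with unit flows. There is one node for each switch. Each lane gives a path from $s$, through its switches in order, to $t$. An arc leaving a switch costs the corresponding toll, and arcs leaving $s$ cost zero. Then $F$ is the number of lanes, decompositions correspond to runs, and the cost of a path is the amount paid by its token. Tolls are rational until Section 3.4.

In a *double run*, every lane holds two tokens, and a switch redistributes its four tokens, two to each lane. Giving each token weight $1/2$ yields a half-integral decomposition.

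We now define a *stage of width $w$*. Put
$$R=15L,\qquad M=Rw.$$
The stage receives a bundle $B_x$ of $w$ lanes for each variable $x$. The tokens arriving in these bundles are called *old*. All other lanes of the stage are new, so their tokens have paid nothing before it.

For each of the $2p$ literals there is a *wall*, which is a sequence of lanes $a_1,\dots,a_{2w}$. Its odd lanes are *gaps* and its even lanes are *rows*. The rows of the wall of the positive literal $x$ are the lanes of $B_x$. The stage also uses *exit* lanes and *furnace* lanes. At every switch of the stage, the toll is determined by the kind of lane:

| lane | row | gap | exit | furnace |
|---|---|---|---|---|
| toll | $0$ | $1/M$ | $1$ | $1$ |

The switches are grouped into three operations.

- A **renewal** of a lane is a switch between this lane and a new exit lane. No other switch of the stage uses that exit lane.

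- A **pump** of a wall with a furnace $h$ consists of the switches
$$(a_1,a_2),(a_2,a_3),\dots,(a_{2w-1},a_{2w}),\ (a_{2w},h),\ (a_{2w-1},a_{2w}),\dots,(a_1,a_2),$$
followed by a renewal of $a_1$.

- A **test** of a clause $C$ uses a new furnace $h$ and has $M$ rounds. In each round, the wall of each literal of $C$ is pumped with $h$, in a fixed order. After the last round, every lane of these walls is renewed.

The stage is the following sequence.

1. For each variable $x$ and each $i\le w$, place a switch between the $i$-th row of the wall of $x$ and the $i$-th row of the wall of $\bar x$.
2. Test every clause $R$ times.

The walls have $4pw$ lanes in total, and a test adds at most $1+3M+6w\le4M$ lanes. The stage therefore has at most $4pw+4qRM=bw$ lanes. We add idle lanes to make this number exactly $bw$. A pump has $4w$ switches, so the number of switches is at most
$$pw+qR(12Mw+6w)\le4bw^2.$$

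### 3.2 Runs of small cost

**Lemma 1.** *If $\varphi$ is satisfiable, the stage has a run in which old tokens pay nothing and every other token pays at most 6.*

*Proof.* Fix a satisfying assignment. In step 1, send the old tokens of $B_x$ to the wall of whichever of $x,\bar x$ is false. Never move them again. They stay in rows and pay nothing.

In a test of $C$, select a true literal of $C$. Its wall contains no old token. Make every exchange in the pumps of this wall, and no exchange in the other pumps. In the final renewals, make every exchange that does not involve an old token. Thus, at the start of every test, each token in a wall has paid at most $1/M$ in the stage.

A pump in which all exchanges are made has the following effect:

- The token in $a_1$ travels to the furnace.
- The token in the furnace travels to $a_1$ and then to an exit lane. A new token enters $a_1$ and pays $1/M$.
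- For $j\ge2$, the token in $a_j$ moves to $a_{j-1}$ and back.

A token that stays in a wall meets at most four switches per round. It pays at most $4/M$ per round, and then 1 at its final renewal. Its total is at most $1/M+4+1\le6$.

A token that visits the furnace pays at most $w/M$ on each of its at most two trips through the wall. It is removed from the furnace by the next pump of the selected wall, if there is one, so it pays at most three furnace tolls. Its total is at most $(2w+1)/M+3+1\le5$.

A token that remains in its own exit lane pays 1. Exit lanes, and furnaces of completed tests, are not used again in the stage. ∎

**Lemma 2.** *For every $\varphi$, the stage has a double run in which old tokens pay nothing and every other token pays at most 8.*

*Proof.* Each switch of step 1 receives two old and two new tokens. Put one of each kind in each row, and never move an old token again.

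In a test of $C$, select any literal of $C$. In each lane of its wall, call one token that is not old *mobile*. Perform the pumps of this wall on the mobile tokens as in Lemma 1. At the furnace, remove the token that has been there longer, breaking the initial tie arbitrarily. At each renewal of $a_1$ in these pumps, exchange the mobile token for a new one. Leave everything else in place. In the final renewals, replace all tokens that are not old.

The estimates of Lemma 1 still apply, except that a token may stay in the furnace for two rounds and pay six furnace tolls. Every total is at most $(2w+1)/M+6+1\le8$. ∎

### 3.3 Unsatisfiable formulas

The key fact is that one token per bundle suffices to block a test, however wide the bundles are.

**Lemma 3.** *Suppose that $\varphi$ is not satisfiable, and mark one old token in each bundle. In every run of the stage, either a marked token pays at least 1, or some token pays at least $L$.*

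*Proof.* Assume that every marked token pays less than 1 in the stage. Then no marked token enters a furnace or an exit lane. After step 1, the marked token of $B_x$ is in the wall of $x$ or in the wall of $\bar x$, and it stays in that wall for the rest of the stage.

Declare false the $p$ literals whose walls contain marked tokens. This defines an assignment, so some clause $C$ has only false literals. Each wall of $C$ contains exactly one marked token, which we call its *guard*.

There are at most three guards, and together they pay less than 3. Hence, in one of the $R$ tests of $C$, they pay less than $3/R$. From now on, consider only the $M$ rounds of this test.

Entering a gap costs $1/M$, so the guards enter gaps fewer than $3M/R=3w$ times. The moves of a guard alternate between entering a gap and entering a row. The guards therefore make at most $6w+3\le9w$ moves in total.

Say that a token is *inside* if it is in the furnace, or if it is in a wall of $C$ at a larger index than the guard of that wall. Initially, at most $1+3(2w-1)\le6w$ tokens are inside. We check how an exchange can change this set.

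- If two adjacent lanes of a wall exchange tokens and neither token is the guard, both stay on the same side of the guard.
- If $a_{2w}$ and the furnace exchange tokens, the guard is not in $a_{2w}$. Both tokens are inside before and after the exchange.
- A renewal of $a_1$ involves no inside token, before or after the switch.
- A move of a guard changes the side only of the token with which it is exchanged.

Consequently, at most $6w+9w=15w$ different tokens are ever inside. The furnace charges at least one toll of 1 in each round, always to an inside token. Some token therefore pays at least $M/(15w)=L$. ∎

### 3.4 Proof of Theorem 2

Let $\Pi_0$ be a single lane without switches. To form $\Pi_{i+1}$, take $p$ disjoint copies of $\Pi_i$ and follow them by a stage of width $b^i$. The bundle $B_x$ consists of *all* the lanes of the copy associated with $x$.

By induction, $\Pi_i$ has $b^i$ lanes. It has at most $b^{2i}$ switches, since $pb^{2i}+4b^{2i+1}\le b^{2i+2}$. Thus the graph of $\Pi_L$ has flow value $F=b^L$ and $m_0\le3F^2$ arcs.

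A token is new in at most one stage, and it is old in every later stage that it meets. If $\varphi$ is satisfiable, applying Lemma 1 to every stage gives a run of $\Pi_L$ in which each token pays at most 6. For any $\varphi$, Lemma 2 gives a double run in which each token pays at most 8.

Suppose now that $\varphi$ is not satisfiable. We claim that, for $i\le L$, every run of $\Pi_i$ has a token paying at least $i$. This is clear for $i=0$. Let $i<L$ and consider a run of $\Pi_{i+1}$. In each copy of $\Pi_i$, mark a token that has paid at least $i$. By Lemma 3, either a marked token ends with a total of at least $i+1$, or some token pays at least $L\ge i+1$. This proves the claim.

It remains to obtain unit costs. Put $Q=RFm_0$. Every cost $\tau$ is $0$, $1$ or $1/(Rb^i)$ with $i<L$, so $\tau Q$ is an integer. Replace each arc of cost $\tau$ by a chain of $1+\tau Q$ arcs of cost one. A path of former cost $z$ now has a cost between $zQ$ and $zQ+m_0\le(z+1)Q$. This gives statements 1 to 3. Since $R\le F$, the size and the construction time are polynomial in $F$. ∎

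### 3.5 Consequences

**Corollary 1.** *Suppose that a polynomial algorithm approximates SLP with unit flows and unit costs within a ratio $\rho(F)$.*

1. *If $\rho(F)=o(\log F/\log\log F)$, then $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*
2. *If $\rho(F)=O(\log^{1-\varepsilon}F)$ for some $0<\varepsilon<1$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*
3. *If $\rho$ is constant, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\nu$ be the size of $\varphi$. By Theorem 2, if $\rho(b^L)<L/7$, the algorithm decides $\varphi$ in time $(\nu L)^{O(L)}$.

For statement 1, fix $\delta>0$ and take $L=\lceil\nu^\delta\rceil$. Then $\log F=\Theta(L\log L)$, so $L=\Theta(\log F/\log\log F)$, with constants depending on $\delta$. Hence $\rho(F)<L/7$ for large $\nu$, and 3-SAT is decided in time $2^{O(\nu^\delta\log\nu)}$. Since $\delta$ is arbitrary and 3-SAT is NP-complete, the statement follows.

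For statement 2, take $L=\lceil(\log\nu)^{2/\varepsilon}\rceil$. Then $\log F=O(L\log\nu)$ and $\rho(F)=O(L/\log\nu)$. The running time is quasi-polynomial.

For statement 3, take a constant $L>7\rho$. ∎

**Corollary 2.** *There are instances with unit flows, unit costs and arbitrarily large $F$ for which*
$$\frac{\Lambda^*}{\Lambda^{\rm fr}}\ \ge\ \frac{\Lambda^*}{\Lambda^{\rm half}}\ \ge\ \Big(\frac1{18}-o(1)\Big)\frac{\ln F}{\ln\ln F}.$$

*Proof.* Apply Theorem 2 to the formula with the two clauses $x$ and $\bar x$. The ratio $\Lambda^*/\Lambda^{\rm half}$ is at least $L/9$, and $\ln F=L\ln(4+1800L^2)=(2+o(1))L\ln L$. ∎

**Remark 1.** In these instances, $F\le m\le F^{O(1)}$. Up to constant factors, both corollaries therefore hold with $m$ in place of $F$. Corollary 1 also applies to algorithms that only estimate $\Lambda^*$.

## 4 An approximation algorithm

The algorithm computes a fractional decomposition, derives from it a preferred successor for every arc, and gives priority to the tokens that have paid most. Fix $0<\varepsilon\le1$. We assume that some cost is positive, so that $\Lambda^{\rm fr}$, being the cost of a path, is a positive integer.

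### 4.1 A fractional decomposition

We use the standard rounding of costs. For an integer $T\ge1$, put $\lambda'_e=\lfloor m\lambda_e/(\varepsilon T)\rfloor$, and call a path *admissible* if $\lambda'(P)\le m/\varepsilon$. Every path of cost at most $T$ is admissible, and every admissible path has cost at most $(1+\varepsilon)T$.

A fractional decomposition into admissible paths is a flow in an expanded graph. Its nodes are the pairs $(v,j)$, where $j\le m/\varepsilon$ is the rounded cost accumulated since $s$, and the copies of an arc $e$ must carry $f_e$ in total. This linear program has polynomial size and is feasible whenever $T\ge\Lambda^{\rm fr}$. Binary search therefore finds a feasible $T\le\Lambda^{\rm fr}$.

Decompose the solution into paths and pass to a basic solution, which has at most $m$ paths. Output $\lfloor\mu_P\rfloor$ units on each of them. The remaining flow is integral, and its value $k$ is at most $\min\{F,m\}$. If $k=0$, we are done. Otherwise, replace each arc by as many parallel unit arcs as it has remaining flow. Spreading the remaining weights evenly over the copies gives a fractional decomposition of this unit instance, with path costs at most $T'=(1+\varepsilon)T$.

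### 4.2 A forest on the arcs

We use the following theorem of Chen et al. [4] on confluent flows.

> *Let a digraph have $k$ sinks and nonnegative demands on its nodes. Suppose that the demands can be routed fractionally to the sinks so that, at every node, demand plus entering flow is at most $T'$. Then one can find in polynomial time a routing in which all flow leaving a node uses a single arc, and demand plus entering flow is everywhere at most $(1+\ln k)T'$.*

Apply it to the digraph whose nodes are the unit arcs, with a link from $e$ to $e'$ whenever $e'$ starts where $e$ ends. The sinks are the $k$ arcs entering $t$, and the demand of $e$ is $\lambda_e$.

To check the hypothesis, let each fractional path $P$ carry the amount $\mu_P\lambda_e$ from each of its arcs $e$ to its last arc. The paths through any arc have total weight one and cost at most $T'$. Hence all demands are routed within the bound $T'$.

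We obtain a successor $\sigma(e)$ for every arc that does not enter $t$, chosen arbitrarily when no flow leaves $e$. The map $\sigma$ partitions the arcs into $k$ trees, rooted at the arcs entering $t$. Each tree has total cost at most
$$W=(1+\ln k)T'.$$

### 4.3 Routing by priority

Put one token on each arc leaving $s$, and scan the other nodes, except $t$, in topological order. A token arriving on $e$ requests $\sigma(e)$. Each requested arc is given to a requesting token that has paid most so far. The other tokens take the remaining leaving arcs arbitrarily.

The analysis is a tail estimate of the kind used for greedy load balancing [1].

**Lemma 4.** *Every token pays at most $(1+\ln k)W$.*

*Proof.* Let $z_1,\dots,z_k$ be the final payments. For $\theta\ge0$, let $N(\theta)$ be the number of them that exceed $\theta$, and let $g(\theta)=\sum_i\max\{z_i-\theta,0\}$.

Call an arc *hot* if its token has paid more than $\theta$ after crossing it. If $e$ is hot and is not a root, the priority rule makes $\sigma(e)$ hot. Every tree containing a hot arc therefore has a hot root, and there are exactly $N(\theta)$ hot roots. The hot arcs have total cost at least $g(\theta)$, so
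$$g(\theta)\le W\,N(\theta).$$

The function $g$ is continuous and piecewise linear, with slope $-N(\theta)$. It follows that $g(\theta)\le g(0)e^{-\theta/W}\le kWe^{-\theta/W}$. At $\theta=W\ln k$, this gives $z_i-\theta\le W$ for every $i$. ∎

**Theorem 3.** *For every fixed $0<\varepsilon\le1$, one can find in polynomial time a decomposition whose paths have cost at most*
$$(1+\varepsilon)\big(1+\ln\min\{F,m\}\big)^2\,\Lambda^{\rm fr}.$$

## 5 Conclusion and perspectives

Table 1 collects the bounds for acyclic graphs. The lower bounds already hold for unit flows and unit costs.

| | Lower bound | Upper bound |
|---|---|---|
| Ratio in polynomial time | not $o(\log F/\log\log F)$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$ | $O(\log^2F)$ |
| Worst value of $\Lambda^*/\Lambda^{\rm fr}$ or $\Lambda^*/\Lambda^{\rm half}$ | $\Omega(\log F/\log\log F)$ | $O(\log^2F)$ |

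Table 1: Summary

We have not determined the exact order of either quantity. Moreover, the reduction is polynomial only for constant $L$, so under $\mathrm P\ne\mathrm{NP}$ alone it excludes only constant ratios. It also says nothing about the gap between half-integral and fractional decompositions, since a single token no longer blocks a wall once the flow is doubled.
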